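# Learning to cover at almost no cost: minimax regret when the decision-maker chooses the facilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the learning-to-cover problem of Jacquillat and Li (2024), facilities are opened irreversibly over $T$ periods until $m$ of them succeed. Their analysis postulates a learning curve with rate $r$, optimizes how many facilities to open, and obtains a regret of order $m^{(1-r)/(1-r^T)}$. We determine the minimax regret over all adaptive policies, which also choose *which* facilities to open, from a pool proportional to $m$. In regular parametric models, the regret under a chance constraint is $m^{2/(2^{T-1}+1)}$ times an explicit power of $\log m$. If the last wave can be halted at the target, the regret is of order $\sqrt m$ with two periods, $\log m$ with three and $\log\log m$ with four. It is bounded exactly when $T\ge\log^*m-O(1)$. For Hölder classes of smoothness $\beta\ge1$, we find the exact regret exponent of this second protocol for every $T$. It equals $(1-r)/(1-r^T)$ when $\beta=1$. For every $\beta>1$, finitely many periods attain the fully sequential rate.

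## 1. Introduction

An organization that deploys many facilities in a few waves must learn which ones work from the outcomes of its own decisions. This is usually described as a trade-off, in which data are bought with poor decisions.

**Example 1 (Clinic rollout).** A health agency needs 1,000 working clinics out of 10,000 candidate locations. A small pilot cannot rank the borderline locations. It can, however, identify hundreds of locations that belong to any good plan. Opening these next costs nothing, because they would have been opened anyway. Their outcomes then supply the data needed to rank the borderline ones.

The example rests on a feature that separates learning to cover from contextual bandits. Each facility is opened once, and only the final set matters. Hard decisions can therefore wait until the easy ones have produced their data.

Jacquillat and Li (2024), who introduced the problem, exclude this possibility by design. Their decision-maker samples at random from a whitelist whose failure rate follows a prescribed curve. In their parametric model, this gives regret exponents of at best $2/3,\ 4/7,\ 8/15,\dots$, which decrease to $1/2$. They leave open the selection of facilities by estimated success probability, and they do not solve the fully adaptive problem.

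#### Contributions.

We allow every adaptive selection rule and assume no learning curve. The benchmark is a planner who knows the success probabilities and opens facilities one at a time. We prove three results, each with matching lower bounds.

- **The cost of learning is an iterated logarithm** (Theorem 1). Suppose that the model is parametric and the last wave can be halted at the target. The regret with $T\ge3$ periods is then of the order of the $(T-2)$-fold logarithm of $m$.
- **Under a chance constraint, the exponent is $2/(2^{T-1}+1)$** (Theorem 2). The exponents are $2/3,\ 2/5,\ 2/9,\dots$, and they decrease to zero. An optimal policy runs one pilot, opens almost everything in period 2, and then makes shrinking corrections.
- **Smoothness decides whether finitely many periods suffice** (Theorem 3). The exponent of Jacquillat and Li is the true minimax exponent for Lipschitz models. With any additional smoothness, the infinite-horizon rate is reached at a finite horizon.

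Their lower bounds concern their own class of policies and are not contradicted. All proofs are in the Electronic Companion (EC).

## 2. Literature Review

Besides Jacquillat and Li (2024), the closest model is the finite continuum-armed bandit of Gaucher (2020), where each arm is pulled at most once under a budget. For fully sequential policies and Lipschitz rewards, she obtains the regret exponent $d/(d+2)$ in dimension $d$, with a matching lower bound for $d=1$. We borrow her decomposition of regret around a cutoff and her use of paired perturbations. She does not treat batches, higher smoothness or parametric models.

Exponents of the form $(1-r)/(1-r^T)$ are characteristic of batched bandits (Perchet et al. 2016, Gao et al. 2019, Jiang and Ma 2024). In those problems no fixed number of batches attains the sequential minimax rate. Linear contextual bandits with continuous covariates incur logarithmic regret even without batches (Goldenshluger and Zeevi 2013). The fact that good actions can supply all the necessary information appears in Bastani et al. (2021) and Hao et al. (2020). Extrapolation by local polynomials from an already decided region appears in Hu et al. (2022). In these works the learner does not control the order of the covariates. That control is studied in self-directed learning and active covering, with different objectives (Jiang and Rostamizadeh 2021, Diakonikolas et al. 2023, Devale et al. 2026).

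Two scheduling ideas come from elsewhere. Tower-like phase lengths produce iterated logarithms in pricing with finitely many demand hypotheses (Cheung et al. 2017) and in best-arm identification (Agarwal et al. 2017). Theorem 1 uses this device in both of its bounds. Stage sizes that iterate $x\mapsto\sqrt{x\log x}$ are optimal for crossing a boundary with known drift (Bartroff 2006). The closing procedure in Theorem 2, and the last step of its lower bound, are Bernoulli versions of Bartroff's argument.

## 3. The learning and selection setting

### 3.1. The decision-making environment

There are $n$ candidate facilities, and the target is $m=\kappa n$ for a fixed $\kappa\in(0,1)$. The features $X_1,\dots,X_n$ are drawn independently from a known distribution and are visible from the start. Facility $i$ has an outcome $Z_i\sim\mathrm{Ber}(\eta_i)$, where $\eta_i=f(X_i)$. Outcomes are independent given the features. The function $f$ is an unknown member of a known class $\mathcal F$. Each facility can be opened once, which reveals $Z_i$.

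A policy may be randomized. It chooses the size and the members of each batch using all earlier observations. Let $S$ be the set eventually opened and let $Y=\sum_{i\in S}Z_i$. We consider two protocols.

- **Chance-constrained (cc).** A batch is opened in each of the $T$ periods. The policy must satisfy $\mathbb P_f(Y\ge m)\ge1-m^{-b}$ for all $f\in\mathcal F$, where $b\ge1$ is fixed.
- **Stopping (st).** A batch is opened in each of the periods $1,\dots,T-1$. In period $T$ the policy commits to a ranking of the remaining facilities. These are opened in order until $Y\ge m$ or the pool is empty.

The first protocol follows Jacquillat and Li. The second removes the need for a safety buffer and so isolates the cost of learning.

**Assumption 1 (Cutoff).** There are constants $a,c_0\in(0,1)$ and $C_0$ such that every $f\in\mathcal F$ takes values in $[a,1-a]$ and has a cutoff $\tau=\tau_f$ with $\mathbb E[f\mathbf 1\{f>\tau\}]=\kappa$. Moreover,
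$$\mathbb P(|f-\tau|\le\nu)\le C_0\nu\quad(\nu>0),\qquad \mathbb P\big(0<\pm(f-\tau)\le\nu\big)\ge c_0\nu\quad(0<\nu\le c_0).$$

Throughout, $m$ is large. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on $\mathcal F$, $\kappa$, $b$ and, except in Theorem 1, on $T$. "With high probability" means with probability $1-O(m^{-b-1})$, where $b=1$ in the stopping protocol.

#### Benchmark.

Let $\widehat m(f)=n\,\mathbb P(f>\tau)$. For each protocol, the minimax regret is
$$\mathrm{Reg}_T=\inf_{\text{policies}}\ \sup_{f\in\mathcal F}\ \big\{\mathbb E_f|S|-\widehat m(f)\big\}.$$
Define the selection loss $L$ by
$$L^-(S)=\sum_{i\in S}(\tau-\eta_i)_+,\qquad L(S)=L^-(S)+\sum_{i\notin S}(\eta_i-\tau)_+ .$$

**Lemma 1 (Regret decomposition).** In both protocols, $\mathbb E(m-Y)_+\le C$ and
$$\tau\big(\mathbb E|S|-\widehat m(f)\big)=\mathbb E(Y-m)+\mathbb E L(S).$$
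Moreover, $\mathrm{Reg}^{\rm st}_T\le\mathrm{Reg}^{\rm cc}_T+C$.

### 3.2. From estimates to decisions

Call a function $g$ with values in $[0,1]$ **$\varepsilon$-accurate** if $|g-f|\le\max\{\varepsilon,(\tau-f)/2\}$ everywhere. Clearly bad facilities thus need only coarse estimates. Define the estimated cutoff
$$\tau(g)=\sup\{y\in[0,1]:\ \mathbb E[g\mathbf 1\{g>y\}]\ge\kappa\},$$
with the convention $\sup\emptyset=0$.

**Lemma 2 (Safe and plausible sets).** If $g$ is $\varepsilon$-accurate, then $|\tau(g)-\tau|\le C\varepsilon$. There is a constant $C_*$ such that the *safe set* $A(g,\varepsilon)=\{g\ge\tau(g)+C_*\varepsilon\}$ and the *plausible set* $U(g,\varepsilon)=\{g\ge\tau(g)-C_*\varepsilon\}$ then satisfy
$$\{f\ge\tau+C\varepsilon\}\subseteq A\subseteq\{f\ge\tau+2\varepsilon\},\qquad \{f\ge\tau-2\varepsilon\}\subseteq U\subseteq\{f\ge\tau-C\varepsilon\}.$$

Call the facilities with index above $n/2$ the *reserve*. Let $\Xi_0$ be the largest deviation from its mean of the number of $\eta_i$ in an interval, counted in the whole pool or in the reserve. Put $\Xi=1+\Xi_0+|Y-\sum_{i\in S}\eta_i|$. The Dvoretzky–Kiefer–Wolfowitz and Azuma inequalities give $\mathbb P(\Xi>1+y)\le Ce^{-cy^2/m}$. Hence $\mathbb E\,\Xi^2\le Cm$, and $\Xi\le C\sqrt{m\log m}$ with high probability.

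**Lemma 3 (Greedy completion).** Let $g$ be $\varepsilon$-accurate and let $O\subseteq S$. Suppose that $S\setminus O$ is an initial segment of the facilities outside $O$, ranked by decreasing $g$. Put
$$\zeta=\varepsilon+\frac{\Xi+|Y-m|}{m}+\sqrt{\frac{L^-(O)}m}.$$
There is a constant $C_1$ such that, if $O$ contains no reserve facility with $\tau<\eta_i\le\tau+C_1\zeta$, then $L(S)\le Cm\zeta^2$.

Taking $g=f$ and $O=\emptyset$ shows that a planner who knows $f$ has regret at most $C$. By Lemma 1, no policy has regret below $-C$. So $\widehat m(f)$ is within a constant of the cost of the best fully informed, fully sequential policy.

## 4. The Core Model: Parametric Success Probabilities

### 4.1. Statistical conditions

Let $\mathcal F=\{f_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^\ell$ is compact. Write $\tau_\theta$ for the cutoff of $f_\theta$, and define the whitelist $W_\theta=\{f_\theta\ge\tau_\theta+c_0\}$.

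**Assumption 2 (Regularity).** For all $\theta,\theta',\theta''\in\Theta$,
$$\|f_\theta-f_{\theta'}\|_\infty\le C_0\|\theta-\theta'\|,\qquad \mathbb E\big[(f_\theta-f_{\theta'})^2\mathbf 1_{W_{\theta''}}\big]\ge c_0\|\theta-\theta'\|^2.$$

This is a uniform version of the identifiability and Fisher information conditions that Jacquillat and Li impose on whitelists. The next assumption is used only for the lower bounds.

**Assumption 3 (There is something to learn).**

1. *No facility is known to be good.* There is a finite set $\Theta_0\subseteq\Theta$ with $\sum_{\theta\in\Theta_0}(\tau_\theta-f_\theta(x))_+\ge c_0$ for all $x$.

There is also a parameter $\theta_0$ such that the following hold for every $0<\nu\le c_0$.

2. *The ranking is uncertain.* For some $\theta$ within $\nu$ of $\theta_0$, each of the two sets $\{\pm(f_{\theta_0}-\tau_{\theta_0})\ge c_0\nu,\ \pm(f_\theta-\tau_\theta)\le-c_0\nu\}$ has probability at least $c_0\nu$.
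3. *The level is uncertain.* For some $\theta$ within $\nu$ of $\theta_0$, we have $f_\theta\ge f_{\theta_0}+c_0\nu$ everywhere.

**Example 2 (Logistic regression).** Let $X$ be uniform on the unit ball of $\mathbb R^d$, with $d\ge2$. Let $f_\theta(x)=1/(1+e^{-u-\langle v,x\rangle})$, with $|u|\le1$ and $1\le\|v\|\le2$. Take $a=1/(1+e^3)$ and $\kappa<a/2$. Then $\{f_\theta>\tau_\theta\}$ is a cap whose probability lies in $[\kappa,\kappa/a]\subset(0,1/2)$, which gives Assumptions 1 and 2. The three parts of Assumption 3 follow by reversing $v$, rotating $v$ and raising $u$, respectively.

### 4.2. An optimal algorithm with iterated-logarithm regret

A *block* is a set of candidates whose indices are fixed in advance.

**Lemma 4 (Estimation).** Suppose that $\theta''$ is independent of a block of $N$ candidates, and that the members of the block in $W_{\theta''}$ are opened. Let $\widehat\theta$ minimize their squared prediction error over a maximal $N^{-1/2}$-separated subset of $\Theta$. Then $\mathbb P_\theta(\|\widehat\theta-\theta\|>y)\le Ce^{-cNy^2}$ for all $y>0$.

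Put $\log^{(0)}m=m$ and $\log^{(j+1)}m=\max\{1,\log\log^{(j)}m\}$. Let $\log^*m$ be the least $j$ with $\log^{(j)}m=1$.

**Algorithm 1 (Stopping protocol).** Use at most $\log^*m+2$ periods, and let $T$ denote the number used. If $T=2$, set $N_1=\lceil\sqrt m\rceil$. Otherwise set $N_{T-1}=\lfloor m/4\rfloor$ and $N_t=\lceil K\log^{(T-1-t)}m\rceil$ for $t\le T-2$, where $K$ is a large constant. Start from an arbitrary $\widehat\theta_0$.

1. **Learn.** In each period $t<T$, take a fresh block of $N_t$ candidates outside the reserve. Open its members in $W_{\widehat\theta_{t-1}}$, and compute $\widehat\theta_t$ as in Lemma 4.
2. **Complete.** In period $T$, rank the remaining facilities by decreasing $f_{\widehat\theta_{T-1}}$.

**Theorem 1.** Under Assumptions 1–3, $\mathrm{Reg}_2^{\rm st}=\Theta(\sqrt m)$. For all $T\ge3$,
$$c\log^{(T-2)}m-C\ \le\ \mathrm{Reg}_T^{\rm st}\ \le\ C\log^{(T-2)}m,$$
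where $c$ and $C$ do not depend on $T$ or $m$. Algorithm 1 attains the upper bounds. In particular, the regret is bounded if and only if $T\ge\log^*m-O(1)$.

*Sketch of the proof.* A sample of size $N$ yields a whitelist that lies inside the optimal set, except with probability $Ce^{-cN}$. The next batch can therefore be exponentially larger at negligible cost. The last learning batch has size of order $m$, and the ranking it produces loses $O(1)$. Conversely, a batch that grows faster than exponentially is too costly under some $\theta\in\Theta_0$, and a ranking based on $k$ outcomes loses an amount of order $m/k$. See EC.3.

### 4.3. An optimal algorithm under the chance constraint

Without a stopping option, the target must be approached from below. Let $D$ denote the current *shortfall*, that is, $m$ minus the number of successes so far.

**Closing procedure.** Given $g$ and $\varepsilon$, list the unopened facilities of $U(g,\varepsilon)$ by decreasing $g$. Let
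$$B(D)=K\big(\varepsilon D+\sqrt{D\log m}+\log m\big),$$
where $K$ is a large constant. In each period but the last, open the longest initial segment of the remaining list whose $g$-values sum to at most $(D-B(D))_+$. In the last period, open the shortest initial segment whose $g$-values sum to at least $D+B(D)$. If there is none, open the whole list.

**Lemma 5 (Closing).** Suppose that $g$ is $\varepsilon$-accurate, that $D\ge0$, and that $C\sqrt{\log m/m}\le\varepsilon=o(1)$ for a large enough $C$. With high probability, each non-final period replaces $D$ by a value in $[0,3B(D)]$, and the final period ends with $0\le Y-m\le3B(D)$.

Define
$$R_T=\log m\cdot\Big(\frac m{\log m}\Big)^{2/(2^{T-1}+1)},\qquad \varepsilon_1=C\sqrt{\frac{\log m}{R_T}},\qquad \varepsilon_2=C\sqrt{\frac{\log m}m},$$
with $C$ large.

**Algorithm 2 (Chance-constrained protocol).**

1. **Pilot.** In period 1, apply Lemma 4 to a block of $\lceil R_T\rceil$ candidates outside the reserve, with an arbitrary $\theta''$. Let $g_1=f_{\widehat\theta_1}$. If $T=2$, close with $(g_1,\varepsilon_1)$.
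2. **Deploy.** In period 2, open every remaining facility in $A(g_1,\varepsilon_1)$. Apply Lemma 4 to all candidates outside the pilot block, with $\theta''=\widehat\theta_1$. Let $g_2=f_{\widehat\theta_2}$.
3. **Close.** In periods $3,\dots,T$, run the closing procedure with $(g_2,\varepsilon_2)$.

**Theorem 2.** Under Assumptions 1–3, $\mathrm{Reg}^{\rm cc}_T=\Theta(R_T)$ for every fixed $T\ge2$. Algorithm 2 attains the upper bound.

*Sketch of the proof.* A regret of $R$ allows a pilot of size $O(R)$. The remaining uncertainty forces a shortfall of order $m\sqrt{\log m/R}$ after period 2. Each later period maps a shortfall $D$ to about $\sqrt{D\log m}$, and the last such value is the overshoot. Equating the overshoot to $R$ gives $R_T$. See EC.4.

## 5. Discussion and managerial implications

Table 1 compares the rates. Its first two rows omit factors of smaller order.

**Table 1.** Regret in parametric models.

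| | $T=2$ | $T=3$ | $T=4$ | $T=5$ |
|---|---|---|---|---|
| Jacquillat and Li, $r=1/2$ | $m^{2/3}$ | $m^{4/7}$ | $m^{8/15}$ | $m^{16/31}$ |
| Theorem 2 (chance constraint) | $m^{2/3}$ | $m^{2/5}$ | $m^{2/9}$ | $m^{2/17}$ |
| Theorem 1 (stopping) | $\sqrt m$ | $\log m$ | $\log\log m$ | $\log\log\log m$ |

*The bulk of the deployment comes early.* The schedule of Jacquillat and Li grows over time and leaves most openings to the last period. Under the chance constraint, every policy with regret $O(R_T)$ does the opposite: its shortfall after period 2 is $o(m)$ in probability (see the end of EC.4).

*Ignorance costs between one and two periods.* When $f$ is known, the same recursion for the shortfall gives the exponent $2^{-T}$. The exponent in Theorem 2 lies strictly between $2^{-(T-1)}$ and $2^{-(T-2)}$.

*The option to halt is valuable.* Three periods with a last wave that can be halted outperform any fixed number of rigid waves.

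## 6. Nonparametric Environment: The Role of Smoothness

### 6.1. Problem formulation

Let $X$ be uniform on the $d$-dimensional unit torus, and let $\beta\ge1$. The class $\mathcal F_\beta$ consists of all $f$ that satisfy Assumption 1 and the following two conditions.

- *Smoothness.* The derivatives of $f$ up to order $\lceil\beta\rceil-1$ are bounded by $C_0$. Those of top order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $C_0$.
- *Steepness.* If $|f(x)-\tau|\le c_0$, then some unit vector $v$ satisfies $f(x+sv)\ge f(x)+c_0s$ for $0\le s\le c_0$.

We take $\kappa\le1/3$ and $a\le1/4$. We also take $c_0$ small and $C_0$ large in terms of $\kappa$, $\beta$ and $d$. The usual learning rate for the squared error is $r=2\beta/(2\beta+d)$. Define
$$e_0=0,\qquad e_t=\max\{\beta e_{t-1},\ r(1+e_{t-1})\},\qquad \rho_T=\max\Big\{1-r,\ \frac1{1+e_{T-1}}\Big\}.$$
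The two terms in the recursion correspond to two ways of spending a period. The policy can extrapolate from safe facilities at no cost, or it can pay to explore doubtful ones.

### 6.2. An algorithm and the exact exponent

Put $\rho=\rho_T$ and $z_t=\min\{r,\rho e_t\}$. Given a bandwidth $h$, divide the torus into grid cubes of side $h$. We round $h$ up, by a factor of at most 2, so that $1/h$ is an integer. The *fit* of a cube is the least-squares polynomial of degree $\lceil\beta\rceil-1$ for the outcomes of the current block in that cube.

**Algorithm 3.** Start with $g_0\equiv1/2$ and $\Delta_0=1$. In period $t<T$, let $A$ and $U$ be the safe and plausible sets of $(g_{t-1},\Delta_{t-1})$, and use a fresh block outside the reserve.

1. **Extrapolate** if $z_t\le\beta z_{t-1}$. Take $h=\max\{\Delta_{t-1},m^{-z_t/(2\beta)}\}$ and a block of size $\lfloor m/(2T)\rfloor$. Open its members in $A$. For $x\in U$, compute $g_t(x)$ from the fit of the nearest cube contained in $A$.
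2. **Explore** otherwise. Take $h=m^{-z_t/(2\beta)}$ and a block of size $\lfloor m^{z_t/r}/(2T)\rfloor$. Open its members in the cubes that meet $U$. For $x\in U$, compute $g_t(x)$ from the fit of its own cube.
3. **Update.** Keep $g_t=g_{t-1}$ outside $U$, clip $g_t$ to $[0,1]$, and set $\Delta_t=h^\beta\log m$.

In period $T$, rank the remaining facilities by decreasing $g_{T-1}$.

**Theorem 3.** For the class $\mathcal F_\beta$ and every fixed $T\ge2$,
$$c\,m^{\rho_T}\le\mathrm{Reg}^{\rm st}_T\le m^{\rho_T}(\log m)^C.$$
Algorithm 3 attains the upper bound. A lower bound of order $m^{1-r}$ holds for any number of periods.

**Corollary 1.**

1. If $\beta=1$, then $\rho_T=(1-r)/(1-r^T)$. In neither protocol does a fixed horizon attain the exponent $1-r$.
2. If $\beta>1$, then $\rho_T=1-r$ whenever $\beta^{T-2}\ge1+2\beta/d$. The chance-constrained protocol also attains the exponent $1-r$, with a number of periods that depends only on $\beta$ and $d$.

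For example, $\beta=d=2$ gives the exponents $3/5$, $3/7$ and $1/3$ for $T=2,3,4$, and the last of these is the fully sequential exponent. If $\beta\ge1+\sqrt2$, four periods suffice in every dimension under the stopping protocol.

## 7. Conclusion

We have found the minimax regret of learning to cover for regular parametric classes and for Hölder classes. When the model permits extrapolation, facilities that are worth opening in any case supply most of the data, and very few periods are needed.

The results assume a pool proportional to the target, as in the experiments of Jacquillat and Li. They do not cover the much larger pools used in those authors' convergence proof, where the optimal facilities form a vanishing fraction of the candidates. That regime remains open. So do the leading constants, and the exact chance-constrained exponents for Hölder classes with few periods.

## References

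Agarwal A, Agarwal S, Assadi S, Khanna S (2017) Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*.

Bartroff J (2006) Optimal multistage sampling in a boundary-crossing problem. *Sequential Analysis*. arXiv:1105.2322.

Bastani H, Bayati M, Khosravi K (2021) Mostly exploration-free algorithms for contextual bandits. *Management Science*.

Cheung WC, Simchi-Levi D, Wang H (2017) Dynamic pricing and demand learning with limited price experimentation. *Operations Research*.

Devale T, Phillips R, Ramaswami A (2026) Self-directed apple tasting. arXiv:2611.06677.

Diakonikolas I, Kontonis V, Tzamos C, Zarifis N (2023) Self-directed linear classification. arXiv:2308.03142.

Gao Z, Han Y, Ren Z, Zhou Z (2019) Batched multi-armed bandits problem. *NeurIPS*.

Gaucher S (2020) Finite continuum-armed bandits. arXiv:2010.12236.

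Goldenshluger A, Zeevi A (2013) A linear response bandit problem. *Stochastic Systems*.

Hao B, Lattimore T, Szepesvári C (2020) Adaptive exploration in linear contextual bandit. *AISTATS*.

Hu Y, Kallus N, Mao X (2022) Smooth contextual bandits: Bridging the parametric and nondifferentiable regret regimes. *Operations Research*. arXiv:1909.02553.

Jacquillat A, Li ML (2024) Learning to cover: Online learning and optimization with irreversible decisions. arXiv:2406.14777.

Jiang H, Rostamizadeh A (2021) Active covering. *ICML*.

Jiang R, Ma C (2024) Batched nonparametric contextual bandits. arXiv:2402.17732.

Perchet V, Rigollet P, Chassang S, Snowberg E (2016) Batched bandit problems. *Annals of Statistics*.

---

# Electronic Companion

## EC.1. Proofs from Section 3

### Proof of Lemma 1

Whether facility $i$ is opened is decided before $Z_i$ is seen, so $\mathbb EY=\mathbb E\sum_{i\in S}\eta_i$. We also have
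$$\sum_{i\in S}\eta_i-\tau|S|=\sum_{i=1}^n(\eta_i-\tau)_+-L(S).$$
The sum on the right has mean $m-\tau\widehat m(f)$. Taking expectations gives the identity.

Under the chance constraint, $\mathbb E(m-Y)_+\le m^{1-b}\le1$. In the stopping protocol, $Y<m$ requires $\sum_{i\le n}Z_i<m$. This event is exponentially unlikely, because $\mathbb Ef\ge\kappa+ac_0^2$.

Finally, a chance-constrained policy becomes a stopping policy if its last batch is placed at the top of the ranking. The expected extra cost is at most $nm^{-b}\le C$. ∎

### Proof of Lemma 2

Let $\nu$ be a large constant multiple of $\varepsilon$. We may assume $\nu\le\min\{c_0,a/2\}$, since otherwise the first claim is trivial. Accuracy gives $g\le\max\{f+\varepsilon,(f+\tau)/2\}$.

If $g>\tau+2\nu$, then $f>\tau+\nu$ and $g\le f+\varepsilon$. Hence
$$\mathbb E[g\mathbf 1\{g>\tau+2\nu\}]\le\kappa-ac_0\nu+\varepsilon<\kappa.$$
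If $f\ge\tau-\nu$, then $g\ge f-\nu$, so $g>\tau-3\nu$ and $g\ge a/2$. Also $g\ge f-\varepsilon$ where $f>\tau$. Hence
$$\mathbb E[g\mathbf 1\{g>\tau-3\nu\}]\ge\kappa-\varepsilon+ac_0\nu/2>\kappa.$$
Thus $|\tau(g)-\tau|\le C'\varepsilon$ for a constant $C'$. With $C_*=C'+3$, the four inclusions follow directly from the definition of accuracy. ∎

### Proof of Lemma 3

Let $\nu=C_1\zeta$. We may assume $\nu\le c_0$, since otherwise $L(S)\le n\le Cm\zeta^2$.

By the definition of $\zeta$, we have $\Xi\le m\zeta$ and $|\sum_{i\in S}\eta_i-m|\le m\zeta$. The sum of the $\eta_i$ that lie in any given interval is within $\Xi$ of its mean, because $\eta=\int_0^1\mathbf 1\{\eta>y\}\,dy$.

Choose $\sigma$ such that, among the facilities outside $O$, the set $S$ contains all those with $g>\sigma$ and none with $g<\sigma$. We claim that $|\sigma-\tau|\le2\nu$ when $C_1$ is large.

Suppose that $\sigma<\tau-2\nu$. Then $S$ contains every facility with $\eta_i\ge\tau-\nu$. So $\sum_{i\in S}\eta_i\ge m+ac_0n\nu-\Xi>m+m\zeta$, a contradiction.

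Suppose that $\sigma>\tau+2\nu$. Then $S\setminus O$ contains no facility with $\eta_i\le\tau+\nu$. So $S$ misses all reserve facilities with $\tau<\eta_i\le\tau+\nu$, and there are at least $c_0n\nu/2-\Xi$ of them. The members of $S$ with $\eta_i\le\tau$ all lie in $O$. Their number is at most
$$\#\{i:\tau-\zeta\le\eta_i\le\tau\}+L^-(O)/\zeta\le Cm\zeta,$$
where $C$ does not depend on $C_1$. So $\sum_{i\in S}\eta_i\le m-ac_0n\nu/2+Cm\zeta<m-m\zeta$, again a contradiction.

By the claim, $S$ contains every facility with $\eta_i>\tau+3\nu$, and $S\setminus O$ contains none with $\eta_i<\tau-4\nu$. Therefore
$$L(S)\le L^-(O)+4\nu\,(4C_0n\nu+\Xi)\le Cm\zeta^2.\qquad∎$$

## EC.2. Two tools for the lower bounds

An event is *known after period $t$* if it is determined by the features, the policy's random seed, and the outcomes revealed in periods $1,\dots,t$. In particular, the decision for period $t+1$ is known after period $t$. For a set $Q$ of features, $L(S;Q)$ denotes the part of $L(S)$ due to facilities in $Q$.

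**Lemma EC.1 (Change of measure).** Let $f,f'\in\mathcal F$ agree outside $Q$ and differ by at most $\nu$. Let $G$ be known after period $t$. Suppose that, on $G$, at most $k$ facilities in $Q$ are opened in the first $t$ periods. Then
$$\mathbb P_{f'}(G)\ge a^k\,\mathbb P_f(G)\qquad\text{and}\qquad \mathbb P_{f'}(G)\ge e^{-Ck\nu^2}\,\mathbb P_f(G)^2.$$

*Proof.* Reveal the outcomes of the first $t$ periods one at a time. Let $\Lambda$ be the product of the likelihood ratios of $f$ to $f'$ over the outcomes in $Q$, stopped after $\lfloor k\rfloor$ factors. Then $\mathbb P_f(G)=\mathbb E_{f'}[\Lambda\mathbf 1_G]$. Each factor is at most $1/a$, which gives the first bound. Each factor has conditional second moment at most $1+\nu^2/a^2$, so Cauchy–Schwarz gives the second. ∎

**Lemma EC.2 (One ranking cannot suit two models).** Consider the stopping protocol. Let $f,f_+,f_-\in\mathcal F$ agree outside $Q$ and differ by at most $\nu$. Suppose that $Q$ contains sets $Q_+$ and $Q_-$, each of probability at least $p$, such that
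$$f_\pm\ge\tau_{f_\pm}+w\quad\text{and}\quad f_\mp\le\tau_{f_\mp}-w\qquad\text{on }Q_\pm.$$
Let $q$ be the $\mathbb P_f$-probability that at most $k$ facilities in $Q$ are opened before period $T$. Then
$$\mathbb E_{f_+}L(S;Q)+\mathbb E_{f_-}L(S;Q)\ \ge\ \frac{npw}{16}\,e^{-Ck\nu^2}\Big(q-\frac8{np}\Big)_+^2 .$$

*Proof.* Order the pool by listing the batches first and the final ranking afterward. This order is known after period $T-1$, and $S$ is one of its initial segments. Let $\ell_\pm$ be the least value of $L(\cdot\,;Q)$ under $f_\pm$ over all initial segments, and let it be attained at $S_\pm$.

By Chebyshev's inequality, $Q_+$ and $Q_-$ each hold at least $np/2$ facilities, except with probability $8/(np)$. The segments $S_\pm$ are nested, say $S_+\subseteq S_-$. Every facility in $Q_+$ is then outside $S_+$ or inside $S_-$, so $\ell_++\ell_-\ge npw/2$.

For each sign, consider the event that $\ell_\pm\ge npw/4$ and at most $k$ facilities in $Q$ are opened before period $T$. One of these two events has $\mathbb P_f$-probability at least $(q-8/(np))/2$. Apply Lemma EC.1 to it. ∎

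## EC.3. Proofs of Lemma 4 and Theorem 1

### Proof of Lemma 4

Condition on $\theta''$. Let $\theta^\circ$ be a point of the separated set within $N^{-1/2}$ of $\theta$. Consider another point $\theta'$ of that set, at distance $s\ge CN^{-1/2}$ from $\theta$. The $N$ variables
$$\mathbf 1_{W_{\theta''}}(X_i)\big[(Z_i-f_{\theta'}(X_i))^2-(Z_i-f_{\theta^\circ}(X_i))^2\big]$$
are independent and bounded in absolute value by $4C_0s$. Their mean is at least $c_0s^2-C_0^2/N\ge c_0s^2/2$. Hoeffding's inequality gives $\mathbb P(\widehat\theta=\theta')\le e^{-cNs^2}$.

At most $(2j+1)^\ell$ points of the set lie within $jN^{-1/2}$ of $\theta$. Summing over the shells beyond distance $y$ proves the claim. ∎

### Upper bound in Theorem 1

The blocks hold at most $m/2$ candidates in total. So they avoid the reserve, and $Y\le m$. Also $\mathbb E(Y-m)^2\le C$, as in the proof of Lemma 1. Let $O$ be the set opened before period $T$, and apply Lemma 3 with $\varepsilon=C_0\|\widehat\theta_{T-1}-\theta\|$. Together with Lemmas 1 and 4, this bounds the regret by
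$$C\big(1+m/N_{T-1}+\mathbb EL^-(O)\big).$$
Period 1 contributes at most $N_1$ to $L^-(O)$. This settles the case $T=2$.

Now let $T\ge3$ and $2\le t<T$, and put $\lambda_t=\log^{(T-1-t)}m$. If $\|\widehat\theta_{t-1}-\theta\|\le c_0/(C_0C_*)$, Lemma 2 gives $W_{\widehat\theta_{t-1}}\subseteq\{f\ge\tau\}$, and period $t$ contributes nothing. We have $N_t\le(K+1)\lambda_t$ and $N_{t-1}\ge K\log\lambda_t$. For $K$ large, the expected contribution of period $t$ is therefore at most
$$CN_te^{-cN_{t-1}}\le C/\lambda_t.$$
Since $T\le\log^*m+2$, we have $\lambda_2>1$ and $\lambda_{t+1}=e^{\lambda_t}$. So $\sum_t1/\lambda_t$ is bounded by an absolute constant, and the regret is at most $C(1+N_1)$. ∎

### Lower bound in Theorem 1

Fix a policy and let $R=1+\sup_\theta\mathbb E_\theta L(S)$. By Lemma 1, it suffices to bound $R$ from below.

*Step 1: batches grow at most exponentially.* Let $K_t$ be the number of facilities opened in the first $t$ periods. Define
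$$k_0=0,\qquad k_t=C_2\,2^tR\,a^{-k_{t-1}},\qquad C_2=2|\Theta_0|^2/c_0 .$$
For $t<T$, let $G_t$ be the event that $t$ is the first period with $K_t>k_t$.

By Assumption 3(1), $G_t$ is covered by the events $G_{t,\theta}$ with $\theta\in\Theta_0$. Here $G_{t,\theta}$ is the part of $G_t$ on which the first $t$ batches have $L^-\ge c_0k_t/|\Theta_0|$ under $\theta$. These events are known after period $t-1$. Lemma EC.1 gives
$$R\ge\frac{c_0k_t}{|\Theta_0|}\,a^{k_{t-1}}\,\mathbb P_{\theta_0}(G_{t,\theta}).$$
Hence $\mathbb P_{\theta_0}(G_t)\le2^{-t-1}$, and so $\mathbb P_{\theta_0}(K_{T-1}\le k_{T-1})\ge1/2$.

*Step 2: the final ranking.* We claim that $m\le CRk_{T-1}$. This is trivial if $k_{T-1}>m$. Otherwise, use Assumption 3(2) at distance $c_0/\sqrt{k_{T-1}}$. Apply Lemma EC.2 with $f=f_+=f_{\theta_0}$, with $Q$ the whole feature space, and with $p=w=c_0^2/\sqrt{k_{T-1}}$. Since $q\ge1/2$ and $np\to\infty$, it gives $R\ge cm/k_{T-1}$.

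*Step 3: unwinding the recursion.* For $T=2$ we have $k_1=2C_2R$, so $R\ge c\sqrt m$.

Let $T\ge3$. For $t\ge2$ we have $k_{t-1}\ge C_22^{t-1}R$. So both $k_t$ and $CRk_t$ are at most $e^{C_3k_{t-1}}$, where $C_3$ does not depend on $t$. Choose $C_4\ge1$ with $C_4e^{C_3k}\le e^{C_4k}$ for all $k\ge1$, and put $y_t=C_4k_t$. Then $y_t\le e^{y_{t-1}}$ for $t\ge2$, and $m\le e^{y_{T-2}}$ by Step 2. Taking logarithms $T-2$ times gives $\log^{(T-2)}m\le y_1=2C_2C_4R$. ∎

## EC.4. Proofs of Lemma 5 and Theorem 2

Put $d_2=m\sqrt{\log m/R_T}$ and $d_{t+1}=\sqrt{d_t\log m}$. Then $d_t/\log m=(d_2/\log m)^{2^{2-t}}$, and substitution gives $d_T=R_T$.

### Proof of Lemma 5

On $U(g,\varepsilon)$, Lemma 2 gives $|g-f|\le C\varepsilon$, and hence $g\ge a/2$. A batch whose $g$-values sum to $s$ therefore has at most $2s/a$ members. By Hoeffding's inequality, with high probability its number of successes is within $C(\varepsilon s+\sqrt{s\log m})$ of $s$. For $s\le D+B(D)+1$ and $K$ large, this error is at most $B(D)$.

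Also, $U\supseteq\{f\ge\tau-2\varepsilon\}$. The facilities in the latter set yield at least $m+cm\varepsilon$ successes in expectation, and so more than $m$ with high probability. Exhausting the list therefore implies $Y>m$.

In a non-final period, the error bound shows that the new shortfall is nonnegative. So the list is not exhausted, and the batch has $g$-sum at least $D-B(D)-1$. The new shortfall is then at most $2B(D)+1$. In the final period, $Y\ge m$ whether or not the list is exhausted, and $Y-m\le2B(D)+1$. ∎

### Upper bound in Theorem 2

All the statements below hold with high probability. The exceptional event thus respects the chance constraint and adds $O(1)$ to the regret. By Lemma 4, $g_1$ is $\varepsilon_1$-accurate.

Let $T=2$. Lemma 5 gives $0\le Y-m\le Cd_2=CR_2$. Lemma 3, with $O$ the pilot, gives $L(S)\le C(m\varepsilon_1^2+R_2)\le CR_2$.

Let $T\ge3$. The safe set lies between $\{f\ge\tau+C\varepsilon_1\}$ and $\{f\ge\tau+2\varepsilon_1\}$. Since $R_T+\sqrt{m\log m}=o(m\varepsilon_1)$, Assumption 1 and Hoeffding's inequality place the shortfall after period 2 in $[0,Cd_2]$.

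The safe set contains $W_{\widehat\theta_1}$, because $C_*\varepsilon_1\le c_0$. So Lemma 4 applies, and $g_2$ is $\varepsilon_2$-accurate. For $D\le m$ we have $\varepsilon_2D\le C\sqrt{D\log m}$. By Lemma 5 and induction, the shortfall after period $t<T$ is at most $Cd_t$, and $0\le Y-m\le Cd_T$.

Now apply Lemma 3 to $g_2$, with $O$ the first two batches. Only the pilot contributes to $L^-(O)$, so $\zeta\le C\sqrt{R_T/m}=o(\varepsilon_1)$. All reserve facilities in $O$ have $\eta_i\ge\tau+2\varepsilon_1$, so the hypothesis of Lemma 3 holds. Thus $L(S)\le CR_T$.

In both cases, Lemma 1 completes the proof. ∎

### Lower bound in Theorem 2

We need an anti-concentration bound. Let $V$ be a sum of $k$ independent Bernoulli variables with means in $[a,1-a]$, and suppose that $\mu=\mathbb EV$ is large. Then
$$\mathbb P\big(\pm(V-\mu)\ge z\big)\ge ce^{-Cz^2/\mu}\qquad(0\le z\le c\mu).\tag{EC.1}$$
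To see this, shift every mean by $\pm(z+\sqrt k)/k$. Under the shifted law, the event has probability at least $3/4$ by Chebyshev's inequality. The Cauchy–Schwarz argument of Lemma EC.1 transfers this bound to the original law.

Fix a feasible policy and let $R=\sup_\theta\mathbb E_\theta[L(S)+(Y-m)_+]$. Suppose that $R\le\xi R_T$ for a small constant $\xi$. We show that $R\ge cR_T$, with $c$ independent of $\xi$. By Lemma 1, this proves the theorem.

*Step 1: the pilot is small.* The law of the first batch does not depend on $\theta$. By Assumption 3(1), its size $K_1$ has mean at most $|\Theta_0|R/c_0$. So $K_1\le R_T$ with probability at least $7/8$.

*Step 2: the second period.* Let $\nu=c\sqrt{\log m/R_T}$, and take $\theta'$ from Assumption 3(3). Choose $c$ so small that the exponential factor in Lemma EC.1, with $k=R_T$, is at least $m^{-1/4}$. Put $s=c_0\nu m$, which is of order $d_2$.

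Let $S_2$ be the union of the first two batches. Split the event $\{K_1\le R_T\}$ into $G^-$, on which $\sum_{i\in S_2}f_{\theta_0}(X_i)\le m-s/2$, and the remainder $G^+$. Both events are known after period 1.

On $G^+$ we have $\sum_{i\in S_2}f_{\theta'}(X_i)\ge m+s/3$, because $f_{\theta'}\ge(1+c_0\nu)f_{\theta_0}$. By Azuma's inequality, the following statements hold outside an event of probability $1/m$.

- Under $\theta'$ and on $G^+$, the target is exceeded by at least $s/4$.
- Under $\theta_0$ and on $G^-$, the shortfall after period 2 is at least $s/4$.

If $T=2$, the chance constraint gives $\mathbb P_{\theta_0}(G^-)\le2/m$. Lemma EC.1 then gives $\mathbb P_{\theta'}(G^-)=o(1)$. So $\mathbb P_{\theta'}(G^+)\ge3/4$, and $R\ge cd_2=cR_2$, as required.

If $T\ge3$, then $\mathbb P_{\theta'}(G^+)\le4R/s+1/m\le m^{-1/3}$. Lemma EC.1 gives $\mathbb P_{\theta_0}(G^+)=o(1)$. So under $\theta_0$, the shortfall after period 2 is at least $cd_2$ with probability at least $3/4$.

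*Step 3: the later periods.* Work under $\theta_0$, and let $3\le t\le T$. Condition on a history whose shortfall before period $t$ is $D\ge cd_{t-1}$. Let $V$ be the number of successes in period $t$, and let $\mu$ be its conditional mean.

Put $\gamma=2^{-T}$ and $z=c'\sqrt{D\log m}$. Choose $c'$ so small that (EC.1) gives probability at least $m^{-\gamma}$ to a deviation of $2z$, for any sum whose mean lies in $[D/2,2D]$. Note that $z\ge cd_t$, and that $d_t\ge m^{2\gamma}R_T$ for $t<T$.

Let $t<T$. If $\mu>D-z$, some sub-batch has mean in $(D-z,D-z+1]$. The conditional expected overshoot is then at least $zm^{-\gamma}\ge cm^\gamma R_T$. Such histories therefore have probability $o(1)$. If $\mu\le D-z$, Chebyshev's inequality shows that the new shortfall is at least $z/2$ with conditional probability $1-o(1)$. By induction, the shortfall before period $T$ is at least $cd_{T-1}$ with probability $3/4-o(1)$.

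Let $t=T$. If $\mu<D+z$, add fictitious trials to raise the mean into $[D+z,D+z+1)$. By (EC.1), $V<D$ with conditional probability at least $m^{-\gamma}$. By the chance constraint, such histories have probability at most $m^{\gamma-1}$. On the remaining histories, $\mathbb E(V-D)_+\ge\mu-D\ge z\ge cd_T$. Hence $R\ge cR_T$. ∎

Step 3 uses only that $R=O(R_T)$, and it applies under any $\theta$. Suppose that the shortfall after period 2 exceeds a fixed fraction of $m$ with probability $q$. Step 3 then gives $R\ge c(q-o(1))\,m^{2^{2-T}}$, which forces $q\to0$. This proves the claim on early deployment in Section 5.

## EC.5. Proofs of Theorem 3 and Corollary 1

### Upper bound in Theorem 3

We use the standard estimate for local polynomials.

**Lemma EC.3.** Let $h\le m^{-c}$, and consider a block of $N\ge ch^{-(2\beta+d)}$ candidates. With high probability, the fit of every grid cube is within $Ch^\beta\sqrt{\log m}$ of $f$ at all points at distance $O(h)$ from that cube.

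*Proof.* By Chernoff's bound, each cube holds $N'\ge Nh^d/2\ge ch^{-2\beta}$ candidates. Rescale the cube to side 1. By Hoeffding's inequality, the empirical Gram matrix of the monomials is within $o(1)$ of a fixed positive definite matrix.

Compare the fit with the Taylor polynomial of $f$ at the center of the cube. The Taylor remainder changes the coefficients by $O(h^\beta)$. The noise changes them by $O(\sqrt{\log m/N'})$, again by Hoeffding's inequality. The Taylor polynomial is itself within $O(h^\beta)$ of $f$ at distance $O(h)$. A union bound over the $O(m)$ cubes finishes the proof. ∎

The definitions of $z_t$ and $\rho$ give
$$z_t\le\max\{\beta z_{t-1},\ r(\rho+z_{t-1})\},\qquad 1-z_{T-1}\le\rho.$$
By induction, $m^{-z_t/2}\le\Delta_t\le m^{-z_t/2}(\log m)^C$. Lemma EC.3 applies in both kinds of period, because $h^{-(2\beta+d)}\le m^{z_t/r}\le m$.

We show by induction that $g_t$ is $\Delta_t$-accurate with high probability. Outside $U$ we have $\tau-f>2\Delta_{t-1}$, so the inherited error is at most $(\tau-f)/2$. On $U$ we have $f\ge\tau-C\Delta_{t-1}$, and there are two cases.

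*Extrapolation.* Here $\Delta_{t-1}\le h$. Let $x\in U$. If $f(x)>\tau+c_0$, then the cube of $x$ lies in $A$. Otherwise, take the direction $v$ given by steepness. For a large constant $C'$, the cube containing $x+C'hv$ lies in $\{f\ge\tau+C\Delta_{t-1}\}\subseteq A$, because $f$ is Lipschitz. Lemma EC.3 now gives $|g_t(x)-f(x)|\le\Delta_t$. Since $A\subseteq\{f\ge\tau\}$, this period adds nothing to $L^-$.

*Exploration.* Lemma EC.3 gives accuracy on $U$ directly. Here $z_t>\beta z_{t-1}$, so $h\le2\Delta_{t-1}$. Every facility opened in this period therefore has $\eta_i\ge\tau-C\Delta_{t-1}$. By Assumption 1, the expected addition to $L^-$ is at most
$$Cm^{z_t/r}\Delta_{t-1}^2\le m^{z_t/r-z_{t-1}}(\log m)^C\le m^\rho(\log m)^C.$$

The blocks hold at most $m/2$ candidates, so they avoid the reserve and $Y\le m$. Let $O$ be the set opened before period $T$. Lemmas 1 and 3 bound the regret by
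$$C\big(1+m\Delta_{T-1}^2+\mathbb EL^-(O)\big)\le m^\rho(\log m)^C.\qquad∎$$

### Lower bound in Theorem 3

Fix a policy and let $R=\sup_f\mathbb E_fL(S)$. We build a prior under which the boundary $\{f=\tau\}$ is hidden at $T$ nested scales, while the cutoff stays exactly $1/2$.

*Step 1: a perturbation that preserves the cutoff.* Choose a smooth function $f_0$ of the last coordinate $x_d$ alone, with period $1/2$ and values in $[1/3,2/3]$. Require that $f_0'\ne0$ wherever $f_0=1/2$, and that $f_0=1/2+x_d$ for $|x_d|\le h_0$, where $h_0$ is a small constant. Adjust the length of the interval on which $f_0>1/2$ so that the cutoff is $1/2$.

Call a cube with center $u$ *flat* if the current function equals $1/2+x_d-u_d$ on it. Let $\chi$ be a smooth function with values in $[0,1]$, equal to 1 on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$. On a flat cube of side $h$, add the bump
$$H\prod_{j=1}^d\chi\big((x_j-u_j)/h\big),\qquad |H|<h/4.$$
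Let $\psi$ be the product of the first $d-1$ factors. Integrating first in $x_d$ shows that $\int f\mathbf 1\{f>1/2\}$ changes by $p_1H+p_2H^2$, where
$$p_1=\Big(\tfrac12+h\int_0^{1/2}\chi\Big)\int\psi,\qquad p_2=\tfrac12\int\psi^2\le p_1.$$

Put $w=\alpha h^\beta$, where $\alpha$ is a small constant. For $|\omega|\le3$, let $H(\omega)$ be the root near zero of $p_1H+p_2H^2=p_1\omega w$. Then $H(0)=0$ and $0.9w\le H'(\omega)\le1.1w$.

A *node* is a pair of disjoint flat cubes of side $h$. Giving it the label $\omega$ means adding a bump of height $H(\omega)$ to the first cube and one of height $H(-\omega)$ to the second. The two changes cancel, so the cutoff remains $1/2$.

*Step 2: the prior.* Assume for now that $\rho>1-r$. Then $z_t=\rho e_t$ for all $t<T$, and
$$z_{t+1}\ge\beta z_t,\qquad z_{t+1}/r-z_t\ge\rho,\qquad z_{T-1}=1-\rho.$$
By the first inequality, we can choose sides $h_t\asymp m^{-z_t/(2\beta)}$ such that $h_{t+1}\le w_t$, where $w_t=\alpha h_t^\beta$.

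The root node has level 0. It consists of two cubes of side $h_0$, centered on the hyperplanes $x_d=0$ and $x_d=1/2$. Labels are independent. Each equals $3$ or $-3$ with probability $1/4$ apiece, and is otherwise uniform on $[-1,1]$.

A node of level $t<T-1$ has children when its label lies in $[-1,1]$. Consider either of its cubes, with bump height $H$. In the concentric cube of half the side, the perturbed function is $1/2+x_d-u_d+H$. Place there $\lfloor h_t/(2h_{t+1})\rfloor^{d-1}$ disjoint cubes of side $h_{t+1}$, at fixed lateral positions and centered on $x_d=u_d-H$. These cubes are flat. The $j$-th child pairs the $j$-th small cube of the first cube with the $j$-th small cube of the second.

The bumps of one level have disjoint supports and heights at most $4\alpha h_t^\beta$. Their sum therefore has Hölder norm and gradient of order $\alpha$. For small $\alpha$, the final function $f$ satisfies $\partial f/\partial x_d\in[1/2,3/2]$ on the root cubes, and it equals $f_0$ elsewhere. Hence $f\in\mathcal F_\beta$.

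Index the nodes by the full tree, which has $M_t\asymp h_t^{1-d}$ nodes at level $t$. A node is *present* if all its ancestors have labels in $[-1,1]$, which happens with probability $2^{-t}$. Let $Q_v$ be the union of the two cubes of a present node $v$ of level $t$. Call $v$ *crowded* if more than $w_t^{-2}$ facilities in $Q_v$ are opened in the first $t$ periods, and *quiet* otherwise. Let $q_t$ be the probability that a uniformly chosen node of level $t$ is present and crowded. Then $q_0=0$.

*Step 3: the policy cannot skip a scale.* We claim that
$$q_{t+1}\le q_t+C\sqrt{R/m^\rho}\qquad(0\le t\le T-2).\tag{EC.2}$$
Fix a node $v$ of level $t$. Condition on all other labels, and suppose that $v$ is present. Write $\mathbb P_\omega$ for the law when $v$ has label $\omega$. The corresponding functions agree outside $Q_v$ and differ by at most $Cw_t$.

For $|\omega|\le1$, let $Q_j(\omega)$ be the first cube of the $j$-th child. Let $G_j(\omega)$ be the event that $v$ is quiet and more than $w_{t+1}^{-2}/2$ facilities in $Q_j(\omega)$ are opened in the first $t+1$ periods. This event is known after period $t$. Lemma EC.1 gives
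$$\mathbb P_\omega(G_j(\omega))^2\le C\,\mathbb P_{-3}(G_j(\omega)).$$

Under the label $-3$, every point of $Q_j(\omega)$ satisfies
$$f-\tfrac12\le-H(\omega)+h_{t+1}/2+H(-3)\le-w_t.$$
So each facility opened there adds at least $w_t$ to $L(S;Q_v)$. Moreover, a given point lies in $\bigcup_jQ_j(\omega)$ only for a set of labels $\omega$ of length at most $2h_{t+1}/w_t$. Markov's inequality and Fubini's theorem now give
$$\int_{-1}^1\sum_j\mathbb P_{-3}(G_j(\omega))\,d\omega\ \le\ \frac{4h_{t+1}w_{t+1}^2}{w_t^2}\ \mathbb E_{-3}L(S;Q_v).$$
The same bounds hold for the second cubes, with the label $3$ in place of $-3$.

The sets $Q_v$ of one level are disjoint, and each extreme label has probability $1/4$. Averaging over the other labels therefore gives
$$\sum_{v\text{ of level }t}\mathbb E\Big[\mathbf 1\{v\text{ present}\}\big(\mathbb E_{3}L(S;Q_v)+\mathbb E_{-3}L(S;Q_v)\big)\Big]\le4R.\tag{EC.3}$$
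Combine these bounds, divide by $M_{t+1}$, and apply Cauchy–Schwarz. The probability that a random node of level $t+1$ is present and crowded while its parent is quiet is then at most
$$C\big(R\,h_{t+1}^dw_{t+1}^2/w_t^2\big)^{1/2}\le C\big(R\,m^{z_t-z_{t+1}/r}\big)^{1/2}\le C\sqrt{R/m^\rho}.$$
This proves (EC.2).

*Step 4: the last scale.* By (EC.2), either $R\ge cm^\rho$, in which case we are done, or $q_{T-1}\le2^{-T}$. In the second case, a random node of level $T-1$ is present and quiet with probability at least $2^{-T}$.

Write $h=h_{T-1}$ and $w=w_{T-1}$. Apply Lemma EC.2 to each present node $v$ of this level, with $Q=Q_v$, $k=w^{-2}$ and $\nu=Cw$. The functions $f_\pm$ are obtained from $f$ by resetting the label of $v$ to $\pm3$. The sets $Q_+$ and $Q_-$ are the slabs $|x_d-u_d|\le w$ inside the half-size cubes of the first and second cube. Their probability is $p\asymp h^{d-1}w$, and $np\to\infty$ because $h\ge cm^{-1/(2\beta+d)}$.

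Inequality (EC.3) also holds at level $T-1$. With Jensen's inequality, it gives
$$R\ge c\,M_{T-1}\,npw\ge c\,mw^2\ge c\,m^{1-z_{T-1}}=c\,m^\rho.$$

*Step 5: the sequential floor.* Use a single level of $\asymp h^{1-d}$ nodes of side $h=m^{-1/(2\beta+d)}$, placed along the hyperplanes $x_d=0$ and $x_d=1/2$. Each node holds $2nh^d\le Cw^{-2}$ facilities on average. So Lemma EC.2 applies with $k=2Cw^{-2}$ and $q\ge1/2$, whatever the number of periods. As in Step 4, $R\ge cmw^2\ge cm^{1-r}$. This also covers the case $\rho=1-r$.

Lemma 1 converts these bounds on $R$ into bounds on the regret. ∎

### Proof of Corollary 1

If $\beta=1$, induction gives $e_t=r+\dots+r^t$. So $\rho_T=(1-r)/(1-r^T)>1-r$. By Lemma 1, the lower bound also holds under the chance constraint.

If $\beta>1$, then $e_{T-1}\ge r\beta^{T-2}$. This is at least $r/(1-r)$ when $\beta^{T-2}\ge1+2\beta/d$, and then $\rho_T=1-r$.

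For the chance constraint, take such a $T$ and run the first $T-1$ periods of Algorithm 3. Then run the closing procedure with $(g_{T-1},\Delta_{T-1})$. Here $m^{-r/2}\le\Delta_{T-1}\le m^{-r/2}(\log m)^C$. By Lemma 5, a number of further periods that depends only on $r$ brings the overshoot below $m^{1-r}$ with high probability. Lemmas 1 and 3 then bound the regret by $m^{1-r}(\log m)^C$. ∎
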